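# MINIMAX SCALAR MULTIPLES OF A MULTIVARIATE NORMAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal, $p\ge 3$, with known nonsingular covariance matrix $D$ whose eigenvalues are $d_1\ge\cdots\ge d_p$. Under squared error loss, the mean has a minimax estimator $h(X)X$ other than $X$, with $h$ real-valued, if and only if $d_k<d_{k+1}+\cdots+d_p$ for some $k$. Bock's condition $\operatorname{tr}D>2d_1$ is the case $k=1$, and it is shown to be the exact condition under the restriction $h\le1$. Other directions of shrinkage and unknown covariance matrices are also treated.

**1. Introduction and summary.** Suppose that $X\sim N_p(\theta,D)$, where $p\ge3$ and $D$ is known, with eigenvalues $d_1\ge\cdots\ge d_p>0$. An estimator $\delta$ of $\theta$ has risk

$$R(\delta,\theta)=E_\theta|\delta(X)-\theta|^2 ,$$

and it is minimax exactly when this risk never exceeds $\operatorname{tr}D$, the risk of $X$. By a *scalar multiple* we mean an estimator $h(X)X$, where $h$ is any real-valued measurable function on $\mathbb R^p$. An estimator is *nontrivial* if it differs from $X$ on a set of positive measure.

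Bock [2] studied the case in which $h$ is a function of $X'D^{-1}X$. She proved that this class contains a nontrivial minimax estimator if and only if $\operatorname{tr}D>2d_1$; the necessity was also found by Brown [4]. Berger [1] obtained nontrivial minimax estimators for every $D$ by applying different factors to different coordinates. For a prescribed direction of shrinkage, Tan [13] and Maruyama, Brown and George [7] give sufficient conditions for minimaxity. When all coordinates receive the same factor, these again require $\operatorname{tr}D>2d_1$. We remove the restriction on the form of $h$ and find that the threshold changes. The exact condition is

$$d_k<d_{k+1}+\cdots+d_p\quad\text{for some }k<p. \tag{1}$$

In Section 2 we prove that a nontrivial minimax scalar multiple exists if and only if (1) holds, and that one with $h\le1$ exists if and only if $\operatorname{tr}D>2d_1$. The two conditions agree for $p=3$ and differ for every $p\ge4$. For instance, (1) holds and Bock's condition fails for the eigenvalues $(3,1,1,1)$. The same is true of the ten eigenvalues $(40,20,10,1,\dots,1)$ with which Tan [13] illustrates the limits of a common shrinkage factor. For all such matrices we give an explicit smooth positive $h$ for which the risk is less than $\operatorname{tr}D$ at every $\theta$. Any such $h$ must shrink $X$ at some points and expand it at others. The guaranteed reduction in risk is numerically small, and we have not tried to optimize it. The section ends with the corresponding criterion for estimators $X-f(X)AX$ under the quadratic loss with matrix $Q$, when $DQA$ is diagonalizable with positive eigenvalues.

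In Section 3 the same two criteria are obtained when the covariance matrix is $\sigma^2D$, with $\sigma^2$ unknown and estimated by an independent chi-square statistic. When the covariance matrix is wholly unknown and is estimated by an independent nonsingular Wishart matrix, no nontrivial scalar multiple is minimax for the loss $|\delta-\theta|^2/\operatorname{tr}D$.

The proof of necessity starts by converting the risk inequality into a differential inequality for the bias. This idea goes back to Stein [10] and Strawderman [12], and it is used in [2]. Without symmetry one obtains a partial differential inequality, which is analyzed in the Appendix by eliminating one coordinate at a time.

**2. Known covariance matrix.** After a rotation we may take $D=\operatorname{diag}(d_1,\dots,d_p)$. Put $\tau=\operatorname{tr}D$, and write $\rho(z)=1+|z|^2$ for a vector $z$ of any dimension. For $\delta(X)=h(X)X$ set

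$$Y=D^{-1/2}X,\qquad \mu=D^{-1/2}\theta,\qquad \phi(Y)=1-h(X),$$

so that $Y\sim N_p(\mu,I)$. The risk is finite if and only if $E[\phi^2|Y|^2]<\infty$, and then

$$R(\delta,\theta)-\tau=-2E[\phi(Y)\,Y'D(Y-\mu)]+E[\phi^2(Y)\,Y'DY]. \tag{2}$$

We shall use the following differential operator and its formal adjoint:

$$Lf=\sum_i d_i(\partial_i^2f+\mu_i\partial_if+f),\qquad L^*f=\sum_i d_i(\partial_i^2f-\mu_i\partial_if). \tag{3}$$

The next two lemmas reduce the nonexistence result, Theorem 1, to properties of $L$.

LEMMA 1. *If $\delta$ is minimax, then $\Phi(\mu)=E_\mu\phi(Y)$ is finite and smooth, and*

$$L\Phi\ \ge\ \tfrac12d_p\,E_\mu[\phi^2|Y|^2]\ \ge\ \tfrac18d_p\,\rho\,\Phi^2\quad\text{on }\mathbb R^p. \tag{4}$$

PROOF. By the Cauchy–Schwarz inequality and Lemma 3 of the Appendix,

$$(E_\mu|\phi|)^2\le E_\mu[\phi^2|Y|^2]\;E_\mu|Y|^{-2}\le 4E_\mu[\phi^2|Y|^2]/\rho(\mu)<\infty .$$

This gives the second inequality in (4). Since $E_\mu|\phi|$ is finite for all $\mu$, the function $\Phi$ is smooth and may be differentiated under the integral sign. Thus

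$$\partial_i\Phi=E[\phi\,(Y_i-\mu_i)],\qquad \partial_i^2\Phi+\Phi=E[\phi\,(Y_i-\mu_i)^2].$$

Hence $L\Phi=E[\phi\,Y'D(Y-\mu)]$, and the first inequality follows from (2). □

LEMMA 2. *If $\delta$ is minimax and $\Phi\le0$ everywhere, then $h=1$ a.e.*

PROOF. For $\varepsilon>0$ let $g(s)=(1-\varepsilon s)_+^3$ and $\chi(\mu)=g(|\mu|^2)$. Then $\chi$ is of class $C^2$ and has compact support. Let $K=\{\mu:\mu'D\mu\le\tau\}$. Since $g''\ge0$ and $-3\varepsilon\le g'\le0$ on $[0,\infty)$,

$$L^*\chi=4g''\,\mu'D\mu+2g'\,(\tau-\mu'D\mu)\ge-6\varepsilon\tau\,1_K .$$

Multiply (4) by $\chi$, integrate by parts, and use $\Phi\le0$. This gives

$$\tfrac18d_p\int\rho\,\Phi^2\chi\le\int\Phi\,L^*\chi\le6\varepsilon\tau\int_K|\Phi| .$$

As $\varepsilon\downarrow0$ we have $\chi\uparrow1$, so $\Phi\equiv0$. Now (4) gives $E[\phi^2|Y|^2]=0$. □

THEOREM 1. *Let $p\ge3$ and let $h(X)X$ be minimax. Then $h=1$ a.e. in each of the following cases:*

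(i) *$d_k\ge d_{k+1}+\cdots+d_p$ for every $k<p$;*

(ii) *$\operatorname{tr}D\le2d_1$ and $h\le1$.*

PROOF. In case (i), Lemma 1 and Theorem B of the Appendix give $\Phi\le0$, and Lemma 2 applies.

In case (ii), $\phi\ge0$. Suppose that $\phi>0$ on a set of positive measure. Reversing the first axis if necessary, we can find $\eta>0$ such that $\alpha=E_0[\phi(Y)1\{Y_1\ge2\eta\}]>0$. For $x>0$,

$$\Phi(x,0,\dots,0)=e^{-x^2/2}E_0[\phi(Y)e^{xY_1}]\ge\alpha\, e^{-x^2/2+2\eta x}.$$

By Lemma 1 and Theorem A of the Appendix, the left side is at most $Ce^{-x^2/2+\eta x}$. This is impossible for large $x$. □

We turn to the construction. Suppose that the inequality in (1) holds for an index $k\ge2$, and put

$$q=k-1,\qquad B=d_k+\cdots+d_p,\qquad b=B-2d_k>0,$$

$$N_1(x)=\sum_{i\le q}x_i^2/d_i,\qquad N_2(x)=\sum_{i\ge k}x_i^2 .$$

The estimator below shrinks when the first $q$ coordinates are close to zero and expands slightly elsewhere. The shrinkage produces a gain when $N_1(\theta)$ is moderate. The expansion offsets the loss that shrinkage alone would cause when $N_1(\theta)$ is large. An oscillating perturbation was used in a different problem by Shao and Strawderman [9].

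THEOREM 2. *Suppose that $d_k<d_{k+1}+\cdots+d_p$ with $k\ge2$. Let*

$$0<\varepsilon\le\frac b{2\tau}\,e^{-8\tau/d_q},\qquad r=\frac\varepsilon8,\qquad 0<c<\frac\varepsilon4,$$

*and define*

$$h(x)=1-\frac{cB}{B+N_2(x)}\Big\{e^{-(1-r)N_1(x)/(2r)}-\varepsilon(2r)^{q/2}e^{-N_1(x)/2}\Big\}.$$

*Then $h>0$, and for every $\theta$ the estimator $\delta(X)=h(X)X$ satisfies*

$$R(\delta,\theta)\le\tau\Big[1-2c(\varepsilon-4c)\,r^{q/2}\,\frac{B\,e^{-N_1(\theta)/4}}{2B+N_2(\theta)}\Big]<\operatorname{tr}D .$$

PROOF. Since $\varepsilon\le\frac12$, we have $|h-1|\le c<1$, so $h>0$.

Split $Y$ into its first $q$ coordinates $U$ and the remaining coordinates $V$. Let $D_1$ and $D_2$ be the corresponding blocks of $D$, and put

$$\nu=EU,\qquad T=\operatorname{tr}D_1=\tau-B,\qquad t=\tfrac12|\nu|^2,\qquad \xi=\nu'D_1\nu\ge2d_q\,t .$$

For $0<s<1$ define $e_s(u)=s^{-q/2}\exp\{-(1-s)|u|^2/(2s)\}$. The product of $e_s$ and the $N_q(\nu,I)$ density equals $e^{-(1-s)t}$ times the $N_q(s\nu,sI)$ density. Therefore

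$$\begin{aligned}E\,e_s(U)&=e^{-(1-s)t},\\ E[e_s(U)\,U'D_1(U-\nu)]&=e^{-(1-s)t}\{sT-s(1-s)\xi\},\\ E[e_s(U)\,U'D_1U]&=e^{-(1-s)t}\{sT+s^2\xi\}.\end{aligned} \tag{5}$$

In this notation $\phi(Y)=cr^{q/2}a(U)\psi(V)$, where

$$a=e_r-\varepsilon e_{1/2},\qquad \psi(v)=\frac B{B+v'D_2v}.$$

Consider first the linear term of (2). We have

$$\operatorname{div}(\psi D_2v)=\psi\Big\{B-\frac{2v'D_2^2v}{B+v'D_2v}\Big\},$$

and the quantity in braces lies in $[b,B]$. Stein's integration by parts [11] gives $E[\psi\,V'D_2(V-EV)]=\beta E\psi$ for some $\beta\in[b,B]$ depending on $\theta$. By independence and (5), $E[a\psi\,Y'D(Y-\mu)]=F\cdot E\psi$, where

$$F=e^{-(1-r)t}\{\beta+rT-r(1-r)\xi\}-\varepsilon e^{-t/2}\{\beta+T/2-\xi/4\}.$$

Since $e^{-t/2}\le e^{-(1/2-r)t}\le1$ and $r=\varepsilon/8$,

$$e^{t/2}F\ge be^{-t/2}-r\xi+\varepsilon(\xi/4-\tau)=be^{-t/2}+\varepsilon(\xi/8-\tau).$$

If $\xi\ge32\tau$, then $\xi/8-\tau\ge\tau+\xi/16$. If $\xi<32\tau$, then $t/2<8\tau/d_q$, and so $be^{-t/2}\ge2\varepsilon\tau$. In both cases

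$$E[a\psi\,Y'D(Y-\mu)]\ge\varepsilon\, e^{-t/2}(\tau+\xi/16)\,E\psi . \tag{6}$$

For the quadratic term, note that

$$\psi^2\,Y'DY\le\psi\,(U'D_1U+B),\qquad a^2\le e_r^2+e_{1/2}^2\le r^{-q/2}(e_r+e_{1/2}).$$

For $s\le\frac12$, (5) gives $E[e_s(U)(U'D_1U+B)]\le e^{-t/2}(\tau+\xi/4)$. Hence

$$E[a^2\psi^2\,Y'DY]\le8r^{-q/2}e^{-t/2}(\tau+\xi/16)\,E\psi . \tag{7}$$

Substituting (6) and (7) into (2),

$$R(\delta,\theta)-\tau\le-2c(\varepsilon-4c)\,r^{q/2}e^{-t/2}(\tau+\xi/16)\,E\psi .$$

Finally $t=N_1(\theta)/2$, $\xi\ge0$, and $E\psi\ge B/(2B+N_2(\theta))$ by Jensen's inequality. □

Theorems 1 and 2 combine to give the main result.

THEOREM 3. *Let $X\sim N_p(\theta,D)$, with $p\ge3$ and $D$ known and nonsingular. Under squared error loss, a nontrivial minimax estimator $h(X)X$ exists if and only if* (1) *holds. One with $h\le1$ exists if and only if $\operatorname{tr}D>2d_1$.*

PROOF. Both conditions are necessary by Theorem 1. Suppose that $\operatorname{tr}D>2d_1$, which is (1) with $k=1$. Then Theorem 2 of Bock [2] shows that $(1-c/X'D^{-1}X)X$ is minimax for $0<c\le2(\tau/d_1-2)$. The cases $k\ge2$ are covered by Theorem 2 above. □

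Bock's condition is guaranteed by $d_1/d_p<p-1$, and it can fail when $d_1/d_p=p-1$. For general scalar multiples the corresponding bound is exponential in $p$.

COROLLARY. *If $p\ge3$ and $d_1/d_p<2^{p-2}$, a nontrivial minimax scalar multiple exists. The constant $2^{p-2}$ cannot be increased.*

PROOF. If (1) fails, the sums $B_k=d_k+\cdots+d_p$ satisfy $B_k\ge2B_{k+1}$. Then $d_1\ge B_2\ge2^{p-2}d_p$. For sharpness, note that (1) fails for the eigenvalues $(2^{p-2},\dots,2,1,1)$. □

When $\tau\le2d_1$, the improvement cannot be found by making Stein's unbiased estimate of the risk difference nonpositive. With $f=1-h$ continuously differentiable, that would require

$$2(\tau f+x'D\nabla f)\ge f^2|x|^2\quad\text{for all }x.$$

Fix $x$ with $x_1x_p\ne0$ and let $y(t)=e^{\tau t}f(e^{tD}x)$. Since $2d_p\le\tau\le2d_1$,

$$2y'\ge y^2\sum_ix_i^2e^{(2d_i-\tau)t}\ge\min(x_1^2,x_p^2)\,y^2\quad\text{for all real }t.$$

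A nonzero solution of this inequality blows up in finite forward or backward time. Hence $f\equiv0$.

Also, when $\tau\le2d_1$ no minimax scalar multiple is admissible. By Brown [3], an admissible estimator is generalized Bayes, so that $\phi(y)y=-\nabla\log m(y)$ a.e. for a smooth positive $m$. Then $m$ is radial, and $h$ is a function of $X'D^{-1}X$. Theorem 1 of [2] forces $h=1$, and $X$ is inadmissible.

Theorem 3 extends to other losses and other directions of shrinkage. For $Q=I$ and positive diagonal $D$ and $A$, Corollary 1 of Tan [13] supplies nontrivial minimax estimators $X-f(X)AX$ when the trace of $DA$ exceeds twice its largest eigenvalue. The next theorem shows that this condition is exact for $f\ge0$, and gives the exact condition for general $f$.

THEOREM 4. *Let $p\ge3$ and let the loss be $(\delta-\theta)'Q(\delta-\theta)$, with $Q$ positive definite. Let $A$ be a real matrix such that $DQA$ is diagonalizable with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$. A nontrivial minimax estimator $X-f(X)AX$, with $f$ real-valued, exists if and only if $\lambda_k<\lambda_{k+1}+\cdots+\lambda_p$ for some $k$. One with $f\ge0$ exists if and only if this inequality holds for $k=1$.*

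PROOF. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. For positive definite $\Sigma$, say that a function $\phi$ has property $P(\Sigma)$ if there is $c>0$ such that, for all $\mu$ and $Y\sim N_p(\mu,\Sigma)$,

$$E[\phi^2|Y|^2]<\infty\quad\text{and}\quad E[\phi(Y)(\Lambda Y)'\Sigma^{-1}(Y-\mu)]\ge c\,E[\phi^2|Y|^2]. \tag{8}$$

Write $DQA=G^{-1}\Lambda G$. Put $Y=GX$, $\mu=G\theta$, $\Sigma=GDG'$ and $\phi(Y)=f(X)$. Then

$$(AX)'Q(X-\theta)=(\Lambda Y)'\Sigma^{-1}(Y-\mu),$$

and $X'A'QAX$ lies between two positive multiples of $|Y|^2$. Expanding the risk as in (2), we see that $\phi$ has $P(\Sigma)$ if and only if $X-\kappa f(X)AX$ is minimax for some $\kappa>0$. In the same way, (2) and Theorem 3, applied with $\Lambda$ in place of $D$, identify the two stated conditions. They are necessary and sufficient for the existence of a nonzero $\phi$, and of a nonzero $\phi\ge0$ respectively, with $P(I)$.

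We claim that $P(\Sigma_1)$ implies $P(\Sigma_2)$ whenever $\Sigma_2-\Sigma_1$ is nonnegative definite. Let $Y=\mu+Z_1+Z_2$, with $Z_1\sim N_p(0,\Sigma_1)$ and $Z_2\sim N_p(0,\Sigma_2-\Sigma_1)$ independent. Apply (8) for $\Sigma_1$ conditionally on $Z_2$. By (8) and the Cauchy–Schwarz inequality, both sides are bounded uniformly in the mean, so we may average over $Z_2$. The claim follows because $E[\Sigma_1^{-1}Z_1\mid Y]=\Sigma_2^{-1}(Y-\mu)$.

The matrix $G$ may be multiplied by any positive constant. Choosing it so that $\Sigma\le I$ proves necessity, and choosing it so that $\Sigma\ge I$ proves sufficiency. □

**3. Unknown covariance matrix.** Now let $X\sim N_p(\theta,\sigma^2D)$, with $D$ as before and $\sigma^2>0$ unknown. Let $S$ be independent of $X$, with $S/\sigma^2\sim\chi^2_n$. The risk is

$$R_1(\delta;\theta,\sigma^2)=E|\delta(X,S)-\theta|^2/\sigma^2 ,$$

and the minimax value is again $\tau$. Bock [2] treated factors depending only on $X'D^{-1}X/S$.

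THEOREM 5. *Let $p\ge3$ and $n\ge1$. A nontrivial minimax estimator $h(X,S)X$ exists if and only if* (1) *holds. One with $h\le1$ exists if and only if $\operatorname{tr}D>2d_1$.*

PROOF. Let $\delta=h(X,S)X$ be minimax. Take $\sigma=1$ and put $\bar h(x)=Eh(x,S)$, which exists for almost all $x$. Then

$$\tau\ge R_1(\delta;\theta,1)=R(\bar h(X)X,\theta)+E[(h-\bar h)^2|X|^2].$$

Thus $\bar h(X)X$ is minimax in the problem of Section 2, and $\bar h=1$ a.e. implies $h=1$ a.e. Both conditions are therefore necessary, by Theorem 1.

If $\tau>2d_1$, Theorem 7 of [2] shows that $(1-cS/X'D^{-1}X)X$ is minimax for $0<c\le2(\tau/d_1-2)/(n+2)$. It remains to treat (1) with $k\ge2$. We keep the symbols $Y,U,V,\nu,T,t,\xi$ from the proof of Theorem 2. Fix an integer $j\ge\tau/d_q$. For $\varepsilon,s\in(0,1]$ and $c>0$ to be chosen, let

$$g(z)=s^{-q/2}e^{-|z|^2/(2s)},\qquad a=g-\varepsilon\rho^{-j},\qquad Z=\frac U{\sqrt S},\qquad \omega=\frac S{S+|V|^2},$$

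and set $h=1-\phi$ with $\phi=c\,\omega\,a(Z)$. This factor is scale invariant, so we may assume $\sigma=1$. Identity (2) then holds with $R_1$ in place of $R$.

Integration by parts, conditionally on $S$, gives $E[\phi\,Y'D(Y-\mu)]=cE[\omega\,(Ma)(Z)]$, where

$$(Mf)(z)=z'D_1\nabla f(z)+(T+\beta)f(z),\qquad \beta=B-\frac{2V'D_2V}{S+|V|^2}\in[b,B].$$

By the choice of $j$,

$$-M\rho^{-j}\ge\{2jd_q(1-\rho^{-1})-\tau\}\rho^{-j}\ge\tau\rho^{-j}-2jd_q\,\rho^{-j-1}. \tag{9}$$

Next, $g(Z)=(r/s)^{q/2}e_r(U)$, where now $r=sS/(1+sS)$. Thus (5) gives

$$\begin{aligned}E[(Mg)(Z)\mid V,S]&=(r/s)^{q/2}e^{-(1-r)t}\{\beta+rT-r(1-r)\xi\}\\&\ge b\Big(\frac S{1+S}\Big)^{q/2}e^{-t}-s\,S^{1+q/2}\,\xi\,e^{-t/(1+S)}.\end{aligned} \tag{10}$$

Because $\xi\le d_1\rho(\nu)$ and $e^{-x}\le C(1+x)^{-j-1}$ for $x\ge0$, we have

$$\xi e^{-t/(1+S)}\le C'(1+S)^{j+1}\rho(\nu)^{-j}.$$

Moreover, both $\omega\rho(V)$ and $\rho(U)/\rho(Z)$ lie between $\min(1,S)$ and $\max(1,S)$. Apply these bounds to each term on the right of (9) and (10). Using the independence of $U,V,S$ and Lemma 3 of the Appendix, we obtain

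$$\frac{E[\omega\,(Ma)(Z)]}{E\rho(V)^{-1}}\ge C_1e^{-t}+\varepsilon C_2\,\rho(\nu)^{-j}-\varepsilon C_3\,\rho(\nu)^{-j-1}-sC_4\,\rho(\nu)^{-j},$$

where the positive constants $C_i$ do not depend on $\theta$, $\varepsilon$ or $s$.

Where $\rho(\nu)\ge2C_3/C_2$, the third term is at most half the second in absolute value. On the remaining bounded set it is at most the first term in absolute value, provided $\varepsilon$ is small. Fix such an $\varepsilon$, and then fix $s$ with $sC_4\le\varepsilon C_2/4$. For all $\theta$,

$$E[\phi\,Y'D(Y-\mu)]\ge\tfrac14c\,\varepsilon C_2\,\rho(\nu)^{-j}E\rho(V)^{-1}.$$

Finally, $\omega|Y|^2\le S\rho(Z)$, and $\rho a^2$ is bounded by a multiple of $\rho^{-j}$. The same estimates therefore give

$$E[\phi^2\,Y'DY]\le d_1c^2E[\omega S\rho(Z)a^2(Z)]\le c^2C_5\,\rho(\nu)^{-j}E\rho(V)^{-1},$$

with $C_5$ independent of $\theta$ and $c$. By (2), the risk is less than $\tau$ everywhere when $0<c<\varepsilon C_2/(2C_5)$. □

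Suppose lastly that $X\sim N_p(\theta,D)$ with $D$ nonsingular and wholly unknown. Let $\mathscr S$ be an independent Wishart matrix with parameter $D$ and $n\ge p$ degrees of freedom. For the risk

$$R_2(\delta;\theta,D)=E|\delta(X,\mathscr S)-\theta|^2/\operatorname{tr}D ,$$

the minimax value is 1. Bock [2] proved the following result for factors depending only on $X'\mathscr S^{-1}X$.

THEOREM 6. *Let $n\ge p\ge3$. If $h(X,\mathscr S)X$ is minimax for $R_2$, with $h$ real-valued, then $h=1$ a.e.*

PROOF. Take $D=\operatorname{diag}(2^{p-1},\dots,2,1)$, for which (1) fails. The first paragraph of the proof of Theorem 5, with $\mathscr S$ in place of $S$, shows that $h=1$ almost surely under this $D$. All the distributions in the model have the same null sets. □

## APPENDIX

Here the dimension $m\ge1$ is arbitrary. Given $d_1\ge\cdots\ge d_m>0$ with sum $\tau$, the operators $L$ and $L^*$ on $\mathbb R^m$ are defined as in (3). Call $\Phi\in C^2(\mathbb R^m)$ a *subsolution* if, for some $c>0$ and $\gamma>1$,

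$$L\Phi\ge c\,\rho^{\gamma-1}\Phi_+^\gamma\quad\text{on }\mathbb R^m, \tag{11}$$

where $\Phi_+=\max(\Phi,0)$. Lemma 1 provides a subsolution with $\gamma=2$. Larger exponents arise in the proof of Theorem B.

LEMMA 3. *Let $Y\sim N_m(\mu,I)$. For each $j>0$, the quantity $\rho(\mu)^jE\rho(Y)^{-j}$ lies between two positive constants not depending on $\mu$. If $m\ge3$, then $E|Y|^{-2}\le4/\rho(\mu)$.*

PROOF. The inequality $\rho(y+z)\le2\rho(y)\rho(z)$ gives

$$\{2\rho(Y-\mu)\}^{-1}\le\rho(\mu)/\rho(Y)\le2\rho(Y-\mu),$$

which proves the first assertion. For the second, let $K$ be Poisson with mean $t=|\mu|^2/2$. Then

$$E|Y|^{-2}=E(m-2+2K)^{-1}\le E(1+K)^{-1}\le\min(1,1/t)\le4/\rho(\mu).\qquad\square$$

LEMMA 4. *Let $\Phi$ satisfy* (11). *Let $f$ be positive and of class $C^2$ on an open set $\Omega$, with $Lf\le c\rho^{\gamma-1}f^\gamma$ there. Then $\Phi/f$ cannot attain on $\Omega$ a maximum greater than* 1.

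PROOF. Suppose that the maximum is $\kappa>1$. At a maximizing point $\Phi-\kappa f$ has value zero, gradient zero and nonpositive definite Hessian. At that point, therefore,

$$c\rho^{\gamma-1}\kappa^\gamma f^\gamma\le L\Phi\le\kappa Lf\le c\rho^{\gamma-1}\kappa f^\gamma ,$$

which is impossible. □

The next bound is obtained by the method of Keller [6] and Osserman [8].

LEMMA 5. *Every subsolution satisfies $\Phi\le C_0/\rho$ for some constant $C_0>0$.*

PROOF. Fix $z_0$ with $R=|z_0|/2\ge1$. On the ball $\Omega=\{|z-z_0|<R\}$ put

$$s=1-|z-z_0|^2/R^2,\qquad\alpha=2/(\gamma-1),\qquad f=KR^{-2}s^{-\alpha}.$$

On $\Omega$ we have $R\le|z|\le3R$ and $0<s\le1$. Also $|\partial_is|\le2$, $|\partial_i^2s|\le2$ and $|z_i\partial_is|\le6$. Hence

$$Lf/f\le\tau\{4\alpha(\alpha+1)+8\alpha+1\}s^{-2},\qquad c\rho^{\gamma-1}f^{\gamma-1}\ge cK^{\gamma-1}s^{-2}.$$

So Lemma 4 applies for a large $K$ that does not depend on $z_0$. Since $\Phi/f\to0$ at the boundary of $\Omega$, it gives $\Phi(z_0)\le f(z_0)=4K/|z_0|^2$. On $\{|z|\le2\}$ the function $\Phi$ is bounded by continuity. □

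From now on write the argument of $\Phi$ as $(x,w)$, with $x\in\mathbb R$ and $w=(w_2,\dots,w_m)$. If $m=1$, then $w$ is absent and $\rho(w)=1$.

THEOREM A. *Let $\Phi$ be a subsolution and suppose that $\tau\le2d_1$. For every $\eta>0$ there is a constant $C$ such that*

$$\Phi(x,w)\le C\,e^{-x^2/2+\eta|x|}/\rho(w).$$

PROOF. Inequality (11) is preserved by the reflection $x\mapsto-x$, so it is enough to consider $x\ge0$. With $C_0$ from Lemma 5, put

$$R=\max(8,\eta+9/\eta),\qquad G(x,w)=C_0e^{R^2/2}\,e^{-x^2/2+\eta x}/\rho(w).$$

Lemma 5 gives $\Phi\le G$ for $0\le x\le R$. Direct differentiation gives

$$(\partial_x^2+x\partial_x+1)G=\eta(\eta-x)G,\qquad(\partial_i^2+w_i\partial_i+1)G\le9G\quad(i\ge2).$$

Since $\tau-d_1\le d_1$, it follows that $LG\le d_1(\eta^2-\eta x+9)G\le0$ for $x\ge R$.

Fix $A>R$ and let $\alpha=1/(\gamma-1)$. For $R\le x\le A$ define

$$\ell=1+\log(A/x),\qquad u=x^{-2}+x^{-3},\qquad v=K\ell^{-\alpha},\qquad H=uv .$$

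Because $x\ge8$ and $\ell\ge1$,

$$u''+xu'+2u=6x^{-4}+12x^{-5}-x^{-3}\le0,$$

$$xv'=\alpha v/\ell,\qquad v''\le\alpha(\alpha+1)v/\ell,\qquad u'v'\le0 .$$

Using $\tau\le2d_1$ again, we get

$$LH\le d_1(H''+xH'+2H)\le d_1\alpha(\alpha+2)H/\ell .$$

On the other hand $\rho(x,w)u\ge1$, so $c\rho^{\gamma-1}H^\gamma\ge cK^{\gamma-1}H/\ell$. Choose $K\ge C_0$, independent of $A$, with $cK^{\gamma-1}\ge d_1\alpha(\alpha+2)$. Then $f=G+H$ satisfies $Lf\le c\rho^{\gamma-1}f^\gamma$ on the slab $\Omega=\{R<x<A\}$.

On $x=R$ we have $\Phi\le G$, and on $x=A$ we have $\Phi\le C_0/A^2\le H$. As $|w|\to\infty$ in the slab, $\Phi_+\to0$ uniformly, while $f$ stays bounded away from zero. A supremum of $\Phi/f$ exceeding 1 would thus be attained in $\Omega$, contrary to Lemma 4. Hence $\Phi\le G+H$ on $\Omega$. For fixed $x$, $H(x)\to0$ as $A\to\infty$, and so $\Phi\le G$. □

THEOREM B. *If $d_k\ge d_{k+1}+\cdots+d_m$ for every $k<m$, then every subsolution is nonpositive.*

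PROOF. We use induction on $m$, for all $c>0$ and $\gamma>1$ at once. The hypothesis implies $\tau\le2d_1$, also when $m=1$. By Theorem A,

$$\rho(w)\,\Phi_+(x,w)\le Ce^{-x^2/4}. \tag{12}$$

We first pass from $\Phi$ to $\Phi_+$ by the argument of Kato [5]. Let $J(y)=\frac12(y+\sqrt{y^2+\varepsilon^2})$. Then $J'\ge0$, $J''\ge0$ and $J(y)-yJ'(y)\ge0$, so

$$L[J(\Phi)]=J'(\Phi)L\Phi+J''(\Phi)\sum_id_i(\partial_i\Phi)^2+\tau\{J(\Phi)-\Phi J'(\Phi)\}\ge cJ'(\Phi)\rho^{\gamma-1}\Phi_+^\gamma .$$

Multiply by a smooth $\chi\ge0$ of compact support, integrate by parts, and let $\varepsilon\to0$. This gives

$$\int\Phi_+\,L^*\chi\ge c\int\rho^{\gamma-1}\Phi_+^\gamma\,\chi . \tag{13}$$

For $z\in\mathbb R^{m-1}$ let $k_z(w)=\exp(-|w-\sqrt2\,z|^2/2)$, with $k_z=1$ if $m=1$. We claim that (13) also holds for $\chi(x,w)=k_z(w)$. Take a smooth $\zeta$ of compact support in $\mathbb R^m$, with $0\le\zeta\le1$ and $\zeta=1$ near the origin, and put $\chi_n=k_z(w)\zeta(x/n,w/n)$. Then $\chi_n\to k_z$ and $L^*\chi_n\to L^*k_z$ pointwise, and $|L^*\chi_n|\le C_z\,\rho(w)k_z(w)$ uniformly in $n\ge1$. By (12), dominated convergence applies on the left of (13). Fatou's lemma applies on the right, and the claim follows.

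If $m=1$, then $L^*k_z=0$, and (13) gives $\Phi_+=0$.

Now let $m\ge2$. Let $\tilde L$ be the operator (3) in the variable $z=(z_2,\dots,z_m)$, with coefficients $d_2,\dots,d_m$. Writing $\xi=w-\sqrt2\,z$, we have

$$L^*k_z=\sum_{i\ge2}d_i\,(2\xi_i^2-1+\sqrt2\,z_i\xi_i)\,k_z=\tilde Lk_z ,$$

where $L^*$ acts on $(x,w)$ and $\tilde L$ acts on $z$. Define

$$\Psi(z)=\iint\Phi_+(x,w)\,k_z(w)\,dx\,dw .$$

By (12), $\Psi$ is finite and smooth, and it may be differentiated under the integral sign. Put $y=\rho(w)\Phi_+$ and $d\pi=k_z(w)\rho(w)^{-1}dx\,dw$, so that $\Psi=\int y\,d\pi$. Since $\rho(x,w)\ge\rho(w)$, inequality (13) with $\chi=k_z$ gives

$$\tilde L\Psi\ge c\int y^\gamma\,d\pi .$$

By (12) and Lemma 3, $\int y^{1/2}d\pi\le C'/\rho(z)$. Hölder's inequality now yields

$$\Psi^{2\gamma-1}\le\Big(\int y^\gamma d\pi\Big)\Big(\int y^{1/2}d\pi\Big)^{2\gamma-2}\le C''\rho(z)^{-(2\gamma-2)}\,\tilde L\Psi .$$

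Thus $\Psi$ is a subsolution on $\mathbb R^{m-1}$, with exponent $2\gamma-1$. The coefficients $d_2,\dots,d_m$ satisfy the hypothesis of the theorem, so $\Psi\le0$ by induction. Since $k_z>0$, this means that $\Phi_+=0$. □
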